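# A Minimax Optimal Deterministic Primal-Dual Algorithm for Every Schedule of Absolute Errors in a Bilinearly Coupled Saddle Point Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Inexact primal-dual algorithms usually require the absolute errors in their subproblems to be summable. We determine how much accuracy is really needed. For bilinearly coupled convex-concave problems with bounded domains, we fix in advance any order of primal and dual subproblems and any tolerances, and assume that the inner solver reports its residual. We compute exactly the smallest duality gap that a deterministic method can guarantee in all dimensions, with or without strong convexity. It is the value of an explicit convex program, and an algorithm with one matrix-vector product per subproblem attains it.

For alternating subproblems without strong convexity and positive residual tolerances $\epsilon_k,\varsigma_k$, the optimal gap tends to zero if and only if $\sum\epsilon_k^{-2}=\sum\varsigma_k^{-2}=\infty$. If these tolerances are nonincreasing, the rate $O(1/N)$ is attainable if and only if they are $O(k^{-1/2})$.

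**Keywords:** Convex Optimization, Inexact Primal-Dual Algorithm, Absolute Error, Oracle Complexity, Optimal Method.

## 1. Introduction

Let $X$ and $Y$ be finite-dimensional Euclidean spaces. We study the problem

$$\min_{x\in X}\max_{y\in Y}\ L(x,y)=f(x)+\frac{\gamma_f}{2}\|x\|^2+\langle Ax,y\rangle-g(y)-\frac{\gamma_g}{2}\|y\|^2, \tag{1}$$

where $f,g$ are proper closed convex functions, $A:X\to Y$ is linear, and $\gamma_f,\gamma_g\ge0$ are known. The basic case is $\gamma_f=\gamma_g=0$. The quality of a pair $(\hat x,\hat y)$ is measured by the duality gap

$$\mathrm{Gap}(\hat x,\hat y)=\sup\{L(\hat x,y)-L(x,\hat y):\ x\in\operatorname{dom}f,\ y\in\operatorname{dom}g\}.$$

In 2011, Chambolle and Pock (2011) proved an $O(1/N)$ rate for the primal-dual algorithm (PDA), which in the basic case reads

$$\begin{cases}x^{k+1}=\mathrm{Prox}_{\tau f}\big(x^k-\tau A^*(2y^k-y^{k-1})\big),\\ y^{k+1}=\mathrm{Prox}_{\sigma g}\big(y^k+\sigma Ax^{k+1}\big).\end{cases}$$

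In 2021, Chang and Yang (2021) replaced the extrapolation by the golden ratio averaging of Malitsky (2020), which gave the algorithm GRPDA.

The proximal subproblems often need an inner iteration. Following Rockafellar (1976), the inner iteration is commonly stopped at prescribed absolute tolerances that form a summable sequence. Conditions of this kind were used for primal-dual methods by Condat (2013), Rasch and Chambolle (2020) and Jiang et al. (2020); see also the discussion in Prakhya and Wang (2026). In 2025, Liu et al. (2025) proposed the inexact algorithm Ia-GRPDA. It has matrix norms in its subproblems and two summable tolerance sequences $\epsilon_k,\varsigma_k$, and its gap bound is $O(1/N)$. Non-summable errors in proximal point and splitting methods have been studied recently by Lauga and Vaiter (2026) and Le et al. (2026).

Such results give sufficient conditions for particular algorithms. The algorithm of Liu et al. suggests a further question, because its inner solver computes a residual vector that is used only in the stopping test. *Given the two tolerance sequences, what is the best gap that any algorithm can guarantee from the same information?*

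We answer this question exactly for deterministic methods, under the assumptions that $\|A\|\le\kappa$ and that the domains of $f,g$ lie in balls of radii $R_x,R_y$. Theorem 3.4 expresses the optimal dimension-free guarantee as the value of a convex program. It holds for every prescribed order of subproblems, all tolerances and all $\gamma_f,\gamma_g\ge0$. The lower bound applies even to methods that know $A$, see function values and choose matrix norms adaptively. Algorithm 1 attains it with scalar step sizes and one product with $A$ or $A^*$ per subproblem. Table 1 lists some consequences.

**Table 1:** Optimal deterministic gap after $N$ alternating rounds with residual tolerances $\epsilon_k,\varsigma_k$. The first five rows have $\gamma_f=\gamma_g=0$. The last has $\gamma_f>0=\gamma_g$ and no bound on $\operatorname{dom}f$.

| Tolerances | Optimal gap |
|---|---|
| zero | $\kappa R_xR_y/(2N-1)$ |
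| constant | $\Theta\big(\kappa R_xR_y/N+(\epsilon R_x+\varsigma R_y)/\sqrt N\big)$ |
| nonincreasing | $\sim\kappa R_xR_y/(2N)$ if and only if $\epsilon_k+\varsigma_k=o(k^{-1/2})$ |
| nonincreasing | $O(1/N)$ if and only if $\epsilon_k+\varsigma_k=O(k^{-1/2})$ |
| arbitrary positive | tends to $0$ if and only if $\sum\epsilon_k^{-2}=\sum\varsigma_k^{-2}=\infty$ |
| zero | $\frac{\kappa^2R_y^2}{2\gamma_f}\tan^2\frac{\pi}{4N}$ |

Several ingredients come from earlier work. Correcting an iterate by its residual is the idea of the hybrid extragradient method of Solodov and Svaiter (1999). The product space in Section 2 is a form of the lifting of O'Connor and Vandenberghe (2020). The lower bound uses a resisting oracle in the sense of Nemirovski and Yudin (1983).

For exact oracles, lower bounds of order $1/N$ in related models are due to Nemirovski (1992), Woodworth and Srebro (2016) and Ouyang and Xu (2021). Exactly matching bounds for minimization problems were obtained by Drori and Teboulle (2016), Drori (2017) and Jang et al. (2023). The closest work on inexact oracles is that of Barré et al. (2023), who analyze and optimize inexact proximal minimization methods by semidefinite programming. We know of no earlier exact minimax result for inexact primal-dual methods.

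## 2. Preliminaries

We first specify the information available to a method. Recall that $u\in\partial_\delta f(x)$ means $f(x')\ge f(x)+\langle u,x'-x\rangle-\delta$ for all $x'$.

**Definition 2.1** Let $s\in X$ and let $S$ be symmetric positive definite. An *$(\eta,\delta)$-solution* of the primal subproblem $\min_x f(x)+\frac12\|x-s\|_S^2$ is a pair $(x,d)$ such that

$$d\in\partial_\delta f(x)+S(x-s),\qquad \|d\|\le\eta. \tag{2}$$

Dual subproblems are defined in the same way with $g$.

The terms $\langle Ax,y\rangle$ and $\frac{\gamma_f}2\|x\|^2$ can be absorbed into $s$ and $S$, so the usual subproblems have this form. The cases $\eta=0$ and $\delta=0$ correspond to the approximations of types 2 and 3 in Rasch and Chambolle (2020). Liu et al. (2025) use $\delta=0$ and divide the tolerance by the maximum of a constant and $\|x\|$. On a bounded domain this changes the tolerance by a bounded factor.

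**Assumption 2.1** For given $\kappa,R_x,R_y>0$, we have $\|A\|\le\kappa$, $\operatorname{dom}f\subseteq\{\|x\|\le R_x\}$ and $\operatorname{dom}g\subseteq\{\|y\|\le R_y\}$.

**Definition 2.2** A *schedule* consists of a partition of $\{1,\dots,m\}$ into nonempty sets $I,J$ and of tolerances $\eta_t,\delta_t\ge0$ for $1\le t\le m$.

A *deterministic method* knows the schedule and $X,Y,A,\kappa,R_x,R_y,\gamma_f,\gamma_g$. At call $t$ it poses a primal subproblem if $t\in I$ and a dual subproblem if $t\in J$. It receives an $(\eta_t,\delta_t)$-solution and the value of $f$ or $g$ at the returned point. After $m$ calls it outputs $(\hat x,\hat y)$. Each subproblem and the output may be arbitrary functions of the earlier answers.

The *minimax gap* of the schedule is

$$\mathcal E=\inf_{\text{methods}}\ \sup\ \mathrm{Gap}(\hat x,\hat y),$$

where the supremum is over all problems (1) satisfying Assumption 2.1, in all dimensions, and over all valid answers.

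Our algorithm works in $H=X\times Y$, where we identify $x$ with $(x,0)$ and $y$ with $(0,y)$. Define

$$[(x,y),(x',y')]=\langle x,x'\rangle+\langle y,y'\rangle+\kappa^{-1}\big(\langle Ax,y'\rangle+\langle Ax',y\rangle\big),$$

$$\Pi_X(x,y)=x+\kappa^{-1}A^*y,\qquad \Pi_Y(x,y)=y+\kappa^{-1}Ax,$$

and write $|h|^2=[h,h]$. The next lemma is immediate from these definitions.

**Lemma 2.1** If $\|A\|\le\kappa$, the form $[\cdot,\cdot]$ is positive semidefinite. It is definite if $\|A\|<\kappa$. For $h\in H$, $x\in X$ and $y\in Y$,

$$[h,x]=\langle\Pi_Xh,x\rangle,\quad [h,y]=\langle\Pi_Yh,y\rangle,\quad \kappa[x,y]=\langle Ax,y\rangle,\quad |x|=\|x\|,\quad |y|=\|y\|.$$

**Lemma 2.2** Let $\|A\|\le\kappa$ and $Q(z,w)=\frac\lambda2|z|^2+c[z,w]+\frac\mu2|w|^2$, where $\lambda,\mu\ge0$ and $D=\lambda\mu-c^2\ge0$. Then $Q\ge0$. If $\mu>0$, then for all $z,w,h\in H$,

$$Q\Big(z-h,\ w+\frac c\mu h\Big)=Q(z,w)-\frac D\mu[h,z]+\frac D{2\mu}|h|^2.$$

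*Proof.* The first claim follows from the Cauchy–Schwarz inequality. The second follows from $Q(z,w)=\frac D{2\mu}|z|^2+\frac\mu2\big|w+\frac c\mu z\big|^2$. ∎

## 3. Algorithm and convergence properties

In this section we state the algorithm and bound its gap. We then show that, with the best parameters, no deterministic method has a better guarantee.

### 3.1. Inexact primal-dual algorithm with absolute error criteria

Let $\Delta$ be the set of weights $a\in\mathbb R^m_+$ with $\sum_{t\in I}a_t=\sum_{t\in J}a_t=1$. For $a\in\Delta$, $\lambda,\mu\ge0$ and $0\le t\le m$, put

$$\alpha_t=\sum_{j\in I,\ j>t}a_j,\qquad \beta_t=\sum_{j\in J,\ j>t}a_j,\qquad c_t=\kappa(\beta_t-\alpha_t),$$

$$\lambda_t=\lambda+\gamma_f(1-\alpha_t^2),\qquad \mu_t=\mu+\gamma_g(1-\beta_t^2),\qquad D_t=\lambda_t\mu_t-c_t^2.$$

Thus $c_t$ measures how far the primal calls are ahead of the dual calls. Let $\omega_t=\mu_t$ for $t\in I$ and $\omega_t=\lambda_t$ for $t\in J$.

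If $D_{t-1},D_t\ge0$ and $a_t>0$, then $\omega_t>0$. Indeed, one of $c_{t-1},c_t$ is nonzero, and $\omega_t$ is a factor of both $\lambda_{t-1}\mu_{t-1}$ and $\lambda_t\mu_t$.

We call $(\lambda,\mu,a)$ *admissible* if $D_t\ge0$ for all $t$ and $D_t>0$ whenever $a_t\eta_t>0$. With the convention $0/0=0$, define

$$U(\lambda,\mu,a)=\frac\lambda2R_x^2+\frac\mu2R_y^2+\sum_{t=1}^mC_t,\qquad C_t=a_t\delta_t+\frac{\omega_ta_t^2\eta_t^2}{2D_t}. \tag{3}$$

**Algorithm 1** Inexact primal-dual algorithm with residual correction

**Step 1.** Choose admissible $(\lambda,\mu,a)$. Set $z_0=w_0=0\in H$, $\hat x_0=0$ and $\hat y_0=0$. For $t=1,\dots,m$, leave all variables unchanged if $a_t=0$. Otherwise perform Step 2 if $t\in I$ and Step 3 if $t\in J$. Finally output $(\hat x_m,\hat y_m)$.

**Step 2.** Compute

$$\frac1{\tau_t}=\frac{D_{t-1}+D_t+\kappa^2a_t^2}{2a_t\mu_t}+\frac{\gamma_fa_t}2,\qquad s_t=\Pi_X\Big(z_{t-1}-\tau_t\kappa w_{t-1}-\tau_t\gamma_f(\hat x_{t-1}+\alpha_{t-1}z_{t-1})\Big).$$

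Obtain $(x_t,d_t)$ with $d_t\in\partial_{\delta_t}f(x_t)+(x_t-s_t)/\tau_t$ and $\|d_t\|\le\eta_t$. With $h_t=x_t-z_{t-1}$ and $b_t=a_t\mu_td_t/D_t$, set

$$z_t=x_t-b_t,\quad w_t=w_{t-1}-\frac{c_{t-1}h_t-c_tb_t}{\mu_t},\quad \hat x_t=\hat x_{t-1}+a_tx_t,\quad \hat y_t=\hat y_{t-1}.$$

**Step 3.** Compute

$$\frac1{\tau_t}=\frac{D_{t-1}+D_t+\kappa^2a_t^2}{2a_t\lambda_t}+\frac{\gamma_ga_t}2,\qquad s_t=\Pi_Y\Big(w_{t-1}+\tau_t\kappa z_{t-1}-\tau_t\gamma_g(\hat y_{t-1}+\beta_{t-1}w_{t-1})\Big).$$

Obtain $(y_t,d_t)$ with $d_t\in\partial_{\delta_t}g(y_t)+(y_t-s_t)/\tau_t$ and $\|d_t\|\le\eta_t$. With $h_t=y_t-w_{t-1}$ and $b_t=a_t\lambda_td_t/D_t$, set

$$w_t=y_t-b_t,\quad z_t=z_{t-1}-\frac{c_{t-1}h_t-c_tb_t}{\lambda_t},\quad \hat y_t=\hat y_{t-1}+a_ty_t,\quad \hat x_t=\hat x_{t-1}.$$

All step sizes are positive. If $D_t=0$ in a step that is performed, then $d_t=0$ and we take $b_t=0$. The matrix enters each step only through one evaluation of $\Pi_X$ or $\Pi_Y$.

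### 3.2. Convergence properties

In this subsection we assume $\|A\|\le\kappa$, but the domains may be unbounded. Fix $x\in\operatorname{dom}f$ and $y\in\operatorname{dom}g$. Let $Q_t$ be the form in Lemma 2.2 with coefficients $\lambda_t,c_t,\mu_t$. Put $E_t=Q_t(z_t-x,w_t-y)\ge0$ and

$$\begin{aligned}G_t={}&\sum_{j\in I,\ j\le t}a_j\big(f(x_j)-f(x)+\langle A(x_j-x),y\rangle\big)+\frac{\gamma_f}2\big(\|\hat x_t+\alpha_tx\|^2-\|x\|^2\big)\\ &+\sum_{j\in J,\ j\le t}a_j\big(g(y_j)-g(y)-\langle Ax,y_j-y\rangle\big)+\frac{\gamma_g}2\big(\|\hat y_t+\beta_ty\|^2-\|y\|^2\big).\end{aligned}$$

Neither quantity changes when $a_t=0$.

**Lemma 3.1** If $a_t>0$, then

$$G_t+E_t+\frac{D_{t-1}}{2\omega_t}|h_t|^2\le G_{t-1}+E_{t-1}+C_t.$$

*Proof.* Let $t\in I$. Then $\mu_t=\mu_{t-1}$, $c_t=c_{t-1}+\kappa a_t$ and $\lambda_t=\lambda_{t-1}+\gamma_fa_t(2\alpha_{t-1}-a_t)$. Substituting these into $D_t$ gives

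$$\frac1{\tau_t}=\gamma_f\alpha_{t-1}-\frac{\kappa c_{t-1}}{\mu_t}+\frac{D_{t-1}}{a_t\mu_t}. \tag{4}$$

Put

$$\xi=x_t-x,\qquad \zeta=w_{t-1}-\frac{c_{t-1}}{\mu_t}h_t-y,\qquad v=\hat x_{t-1}+\alpha_{t-1}x_t.$$

Since $\hat x_t+\alpha_tx=v-\alpha_t\xi$ and $\hat x_{t-1}+\alpha_{t-1}x=v-\alpha_{t-1}\xi$, we have

$$G_t-G_{t-1}=a_t\big(f(x_t)-f(x)\big)+a_t[\kappa y+\gamma_fv,\xi]-\frac{\lambda_t-\lambda_{t-1}}2|\xi|^2.$$

By (4) and the definition of $s_t$,

$$\frac{x_t-s_t}{\tau_t}=\Pi_X\Big(\gamma_fv+\kappa(\zeta+y)+\frac{D_{t-1}}{a_t\mu_t}h_t\Big).$$

The error criterion gives $f(x_t)-f(x)\le\delta_t+\langle d_t-(x_t-s_t)/\tau_t,\xi\rangle$. Moreover,

$$Q_t(\xi,\zeta)-Q_{t-1}(\xi,\zeta)=\frac{\lambda_t-\lambda_{t-1}}2|\xi|^2+\kappa a_t[\xi,\zeta].$$

Combining these relations, we obtain

$$G_t-G_{t-1}\le a_t\delta_t+a_t[d_t,\xi]-\frac{D_{t-1}}{\mu_t}[h_t,\xi]+Q_{t-1}(\xi,\zeta)-Q_t(\xi,\zeta). \tag{5}$$

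Lemma 2.2, applied once with $h_t$ and once with $b_t$, yields

$$E_{t-1}=Q_{t-1}(\xi,\zeta)-\frac{D_{t-1}}{\mu_t}[h_t,\xi]+\frac{D_{t-1}}{2\mu_t}|h_t|^2,$$

$$E_t=Q_t(\xi,\zeta)-a_t[d_t,\xi]+\frac{\mu_ta_t^2\|d_t\|^2}{2D_t}.$$

Inserting these identities into (5) proves the claim for $t\in I$.

For $t\in J$ we have $c_t=c_{t-1}-\kappa a_t$. The same computation applies after exchanging the primal and dual quantities and replacing the explicit factors $\kappa$ by $-\kappa$. ∎

**Theorem 3.1** Let $\|A\|\le\kappa$. For all $x\in\operatorname{dom}f$ and $y\in\operatorname{dom}g$, the output of Algorithm 1 satisfies

$$L(\hat x_m,y)-L(x,\hat y_m)\le\frac\lambda2\|x\|^2+\frac\mu2\|y\|^2+\sum_{t=1}^mC_t.$$

In particular, $\mathrm{Gap}(\hat x_m,\hat y_m)\le U(\lambda,\mu,a)$ under Assumption 2.1.

*Proof.* We have $G_0=0$ and $E_0=\frac\lambda2\|x\|^2+\frac\mu2\|y\|^2$. Since $\alpha_m=\beta_m=0$, Jensen's inequality gives $L(\hat x_m,y)-L(x,\hat y_m)\le G_m$. Now sum Lemma 3.1 and use $E_m\ge0$. ∎

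The simplest choice of parameters does not depend on the horizon. Let $\gamma_f=\gamma_g=0$, start from $\tilde x^0=0$ and $y^0=\tilde y^0=\tilde y^{-1}=0$, and iterate

$$\begin{cases}x^{k}\approx\mathrm{Prox}_{\tau f}\big(\tilde x^{k-1}-\tau A^*(\tilde y^{k-1}+y^{k-1}-\tilde y^{k-2})\big),&\tilde x^{k}=x^{k}-\tau d_{2k-1},\\ y^{k}\approx\mathrm{Prox}_{\sigma g}\big(\tilde y^{k-1}+\sigma Ax^{k}\big),&\tilde y^{k}=y^{k}-\sigma d_{2k}.\end{cases} \tag{6}$$

Here $d_t$ is the residual in (2), with $S=\tau^{-1}\mathrm{Id}$ or $S=\sigma^{-1}\mathrm{Id}$. Without errors, (6) is PDA.

**Theorem 3.2** Suppose that $\gamma_f=\gamma_g=0$, that (1) has a saddle point, that $\tau\sigma\|A\|^2<1$ and that $\sum_t(\eta_t^2+\delta_t)<\infty$. Then the sequence $(x^k,y^k)$ generated by (6) converges to a saddle point. Its averages $(X^N,Y^N)$ over the first $N$ rounds satisfy $L(X^N,y)-L(x,Y^N)\le O(1/N)$, uniformly on bounded subsets of $\operatorname{dom}f\times\operatorname{dom}g$.

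*Proof.* Choose $\kappa>\|A\|$ with $\theta=\tau\sigma\kappa^2<1$. Run Algorithm 1 with $m=2N$, with $I$ the odd indices, and with $a_t=1/N$, $\lambda=1/(\tau N)$, $\mu=1/(\sigma N)$. Its step sizes are $\tau$ and $\sigma$, and $b_{2k-1}=\tau d_{2k-1}/(1-\theta)$. Induction gives

$$z_{2k-1}=x^k-b_{2k-1},\qquad w_{2k-1}=\tilde y^{k-1}+\sigma\kappa b_{2k-1},$$

$$z_{2k}=\tilde x^k-\tau\kappa(y^k-\tilde y^{k-1}),\qquad w_{2k}=\tilde y^k,$$

and shows that the subproblems are those of (6). The rate follows from Theorem 3.1.

Now let $(x,y)$ be a saddle point, so that $G_t\ge G_{t-1}$. After multiplication by $N$, Lemma 3.1 does not depend on $N$, its error terms are summable, and its two quadratic forms are positive definite. Hence the rescaled $E_t$ converges, $(z_t,w_t)$ is bounded, and $h_t\to0$. Since $d_t\to0$, the increments of $(z_t,w_t)$ tend to zero, and so do $x^k-z_{2k}$ and $y^k-w_{2k}$.

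Let $(x^\infty,y^\infty)$ be a cluster point of $(x^k,y^k)$. For odd $t$ we have $d_t-\Pi_X(h_t/\tau+\kappa w_{t-1})\in\partial_{\delta_t}f(x_t)$. Passing to the limit gives $-A^*y^\infty\in\partial f(x^\infty)$. Likewise $Ax^\infty\in\partial g(y^\infty)$, so the cluster point is a saddle point. For this saddle point the rescaled $E_t$ tends to zero along a subsequence, and therefore along the whole sequence. ∎

### 3.3. Optimality

Let $\mathcal K$ be the set of $(p,q,r)\in\mathbb R^m_+\times\mathbb R^m_+\times\mathbb R^m$ with

$$\|p\|\le R_x,\qquad \|q\|\le R_y,\qquad |r_t|\le p_tq_t\quad(1\le t\le m).$$

For $a\in\Delta$ and $(p,q,r)\in\mathcal K$, define

$$W_I=\min_{t\in I}\Big\{\delta_t+\eta_tp_t+\sum_{j<t}(\gamma_f\alpha_jp_j^2+\kappa r_j)\Big\},\qquad W_J=\min_{t\in J}\Big\{\delta_t+\eta_tq_t+\sum_{j<t}(\gamma_g\beta_jq_j^2-\kappa r_j)\Big\},$$

$$W(a,p,q,r)=W_I+W_J-\frac12\sum_{j=1}^m\Big(\gamma_f(1+\alpha_j^2)p_j^2+\gamma_g(1+\beta_j^2)q_j^2\Big). \tag{7}$$

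**Lemma 3.2** The admissible set is convex and $U$ is convex on it. There are admissible $(\lambda,\mu,a)$ and $(p,q,r)\in\mathcal K$ with $U(\lambda,\mu,a)\le W(a,p,q,r)$.

*Proof.* Let $M_t=\begin{pmatrix}\lambda_t&c_t\\c_t&\mu_t\end{pmatrix}$. Let $n_t=(1,0)^\top$ for $t\in I$ and $n_t=(0,1)^\top$ for $t\in J$. For $\lambda,\mu\ge0$ and $a\in\Delta$, consider

$$\frac\lambda2R_x^2+\frac\mu2R_y^2+\sum_{t=1}^m\ \sup_{u\in\mathbb R^2}\Big\{a_t\delta_t+a_t\eta_t\,n_t^\top u-\frac12u^\top M_tu\Big\}. \tag{8}$$

For admissible parameters, (8) equals $U$. Otherwise it is $+\infty$. This is clear if some $D_t<0$. If all $D_t\ge0$, but $D_t=0<a_t\eta_t$ for some $t$, then the kernel of $M_t$ contains a vector $u$ with $n_t^\top u=\omega_t>0$, and the supremum is again infinite. Since $\lambda_t,\mu_t$ are concave and $c_t$ is linear in the parameters, (8) is convex.

Next, identify $(p,q,r)$ with the matrices $\Gamma_t=\begin{pmatrix}p_t^2&r_t\\r_t&q_t^2\end{pmatrix}\succeq0$. In these variables $\mathcal K$ is convex and compact. The function

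$$\begin{aligned}\Phi(a,\Gamma)={}&\sum_{t\in I}a_t(\delta_t+\eta_tp_t)+\sum_{t\in J}a_t(\delta_t+\eta_tq_t)\\&-\sum_{t=1}^m\Big(c_tr_t+\frac{\gamma_f}2(1-\alpha_t^2)p_t^2+\frac{\gamma_g}2(1-\beta_t^2)q_t^2\Big)\end{aligned}$$

is continuous, convex in $a$ and concave in $\Gamma$. By the minimax theorem it has a saddle point $(a,\Gamma)$ on $\Delta\times\mathcal K$. Denote the saddle value by $V$.

The point $a$ minimizes the differentiable convex function $\Phi(\cdot,\Gamma)$ on $\Delta$, so it also minimizes the linearization of this function at $a$. The value of the linearization at $a'$ is obtained by replacing $(\alpha_j')^2$ with $2\alpha_j\alpha'_j-\alpha_j^2$, and similarly for $\beta'_j$. Insert $\alpha'_j=\sum_{t\in I,\,t>j}a'_t$ and the corresponding formula for $\beta_j'$. The coefficient of $a'_t$ is then the expression in braces in $W_I$ or $W_J$, and the constant term is the last term of (7). Minimizing over $a'\in\Delta$ gives $V=W(a,p,q,r)$.

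The point $\Gamma$ maximizes $\Phi(a,\cdot)$ over positive semidefinite matrices, subject to $\sum p_t^2\le R_x^2$ and $\sum q_t^2\le R_y^2$. Small positive multiples of the identity satisfy both constraints strictly. By the Lagrange multiplier theorem under Slater's condition, there are $\lambda,\mu\ge0$ such that

$$\Phi(a,\Gamma')+\frac\lambda2\big(R_x^2-\|p'\|^2\big)+\frac\mu2\big(R_y^2-\|q'\|^2\big)\le V\qquad\text{whenever all }\Gamma'_t\succeq0.$$

Taking $\Gamma'_t=u_tu_t^\top$ with arbitrary $u_t\in\mathbb R^2$ shows that (8) is at most $V$. Thus $(\lambda,\mu,a)$ is admissible and $U\le V=W$. ∎

**Theorem 3.3** Let $a\in\Delta$ and $(p,q,r)\in\mathcal K$. Under Assumption 2.1, every deterministic method has worst-case gap at least $W(a,p,q,r)$. This holds already for $X=Y=\mathbb R^{3m+3}$, $A=\kappa\,\mathrm{Id}$, and functions $f,g$ that are maxima of finitely many affine functions restricted to the two balls.

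*Proof.* By scaling and continuity of $W$, we may assume $\|p\|<R_x$ and $\|q\|<R_y$. Fix $\rho>0$ with $\|p\|^2+\rho^2\le R_x^2$ and $\|q\|^2+\rho^2\le R_y^2$.

*The functions.* We will choose mutually orthogonal planes $P_1,\dots,P_m$ and a unit vector $e$ orthogonal to all of them. In $P_t$, take vectors $\mathbf p_t,\mathbf q_t$ with norms $p_t,q_t$ and inner product $r_t$. Take also a unit vector $e_t\in P_t$ with $\langle e_t,\mathbf p_t\rangle=p_t$ if $t\in I$, and $\langle e_t,\mathbf q_t\rangle=q_t$ if $t\in J$. Put

$$\mathbf u_t=\sum_{j\le t}(\gamma_f\alpha_j\mathbf p_j+\kappa\mathbf q_j),\qquad \mathbf v_t=\sum_{j\le t}(\gamma_g\beta_j\mathbf q_j-\kappa\mathbf p_j),$$

$$\ell_t(x)=-\langle\mathbf u_{t-1}+\eta_te_t,x\rangle-\delta_t\quad(t\in I),\qquad \ell_t(y)=-\langle\mathbf v_{t-1}+\eta_te_t,y\rangle-\delta_t\quad(t\in J).$$

For a large constant $M$, define

$$f(x)=\max\Big\{\max_{t\in I}\ell_t(x),\ -\langle\mathbf u_m+Me,x\rangle\Big\},\qquad g(y)=\max\Big\{\max_{t\in J}\ell_t(y),\ -\langle\mathbf v_m+Me,y\rangle\Big\}$$

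on the balls of radii $R_x$ and $R_y$, and let both functions be $+\infty$ outside.

*The answers.* We choose the planes while the method runs. The plane $P_t$ is chosen orthogonal to the earlier planes and to all points returned in calls $1,\dots,t$. The vector $e$ is chosen last, orthogonal to all planes, all returned points and the two output points. Dimension $3m+3$ suffices for these choices.

Suppose that the method poses a subproblem with data $(s,S)$ at a call $t\in I$. The function

$$f_t(x)=\max\Big\{\max_{j\in I,\ j<t}\ell_j(x),\ -\langle\mathbf u_{t-1},x\rangle\Big\}$$

depends only on the choices made before this call. Let $x_t$ minimize $f_t(x)+\frac12\|x-s\|_S^2$ over the ball, and then choose $P_t$.

Since $x_t$ is orthogonal to $P_t,\dots,P_m$ and to $e$, we have $\ell_j(x_t)=-\langle\mathbf u_{t-1},x_t\rangle-\delta_j$ for $j\in I$ with $j\ge t$. The last piece of $f$ equals $-\langle\mathbf u_{t-1},x_t\rangle$ at $x_t$. Hence $f(x_t)=f_t(x_t)$, whatever the later choices are.

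The optimality condition for $x_t$ provides convex weights $\theta_0$ and $\theta_j$ ($j\in I$, $j<t$), supported on the active pieces of $f_t$, and a vector $\nu$ in the normal cone of the ball at $x_t$, such that

$$S(s-x_t)=\sum_{j\in I,\ j<t}\theta_j\nabla\ell_j-\theta_0\mathbf u_{t-1}+\nu.$$

The affine function $\sum_{j\in I,\,j<t}\theta_j\ell_j+\theta_0\ell_t+\langle\nu,\cdot-x_t\rangle$ is a minorant of $f$. Its value at $x_t$ is $f(x_t)-\theta_0\delta_t$, and its gradient is $S(s-x_t)-\theta_0\eta_te_t$. Therefore $(x_t,d_t)$ with $d_t=-\theta_0\eta_te_t$ satisfies (2).

We return this pair together with the value $f_t(x_t)$. Calls $t\in J$ are answered in the same way, with $\mathbf v$ in place of $\mathbf u$. All answers are valid for the final functions $f,g$.

*The gap.* If $\hat x$ or $\hat y$ lies outside its ball, the gap is infinite. Otherwise, compare with the feasible points

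$$x^\circ=\sum_j\mathbf p_j+\rho e,\qquad y^\circ=\sum_j\mathbf q_j+\rho e.$$

For large $M$, the last pieces of $f$ and $g$ are inactive at these points. Thus $f(x^\circ)=-W_I$ and $g(y^\circ)=-W_J$.

At the output points, the last pieces and the relation $e\perp\hat x,\hat y$ give

$$f(\hat x)+\frac{\gamma_f}2\|\hat x\|^2+\kappa\langle\hat x,y^\circ\rangle\ge\frac{\gamma_f}2\|\hat x\|^2-\gamma_f\Big\langle\sum_j\alpha_j\mathbf p_j,\hat x\Big\rangle\ge-\frac{\gamma_f}2\sum_j\alpha_j^2p_j^2,$$

$$g(\hat y)+\frac{\gamma_g}2\|\hat y\|^2-\kappa\langle x^\circ,\hat y\rangle\ge\frac{\gamma_g}2\|\hat y\|^2-\gamma_g\Big\langle\sum_j\beta_j\mathbf q_j,\hat y\Big\rangle\ge-\frac{\gamma_g}2\sum_j\beta_j^2q_j^2.$$

Since $\|x^\circ\|^2=\|p\|^2+\rho^2$ and $\|y^\circ\|^2=\|q\|^2+\rho^2$, we conclude that

$$L(\hat x,y^\circ)-L(x^\circ,\hat y)\ge W(a,p,q,r)-\frac{\gamma_f+\gamma_g}2\rho^2.$$

Letting $\rho\to0$ completes the proof. ∎

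We can now state the main result.

**Theorem 3.4** For every schedule, all $\kappa,R_x,R_y>0$ and all $\gamma_f,\gamma_g\ge0$, the minimax gap of deterministic methods is

$$\mathcal E=\min_{(\lambda,\mu,a)\ \mathrm{admissible}}U(\lambda,\mu,a)=\max_{a\in\Delta,\ (p,q,r)\in\mathcal K}W(a,p,q,r).$$

The minimization is a convex program in $m+2$ scalar variables. Algorithm 1, run with any minimizer, has worst-case gap exactly $\mathcal E$.

*Proof.* Theorems 3.1 and 3.3 give $W\le\mathcal E\le U$ for all feasible arguments. Lemma 3.2 provides arguments with $U\le W$. ∎

## 4. Explicit examples

In this section we evaluate Theorem 3.4 analytically, taking $\delta_t=0$ throughout. The *alternating schedule* with $N$ rounds has $m=2N$, primal calls at the odd indices, and $\eta_{2k-1}=\epsilon_k$, $\eta_{2k}=\varsigma_k$. We denote its minimax gap by $\mathcal E_N$.

When $\gamma_f=\gamma_g=0$, Theorem 3.4 reduces to

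$$\mathcal E=\max_{(p,q,r)\in\mathcal K}\ \min_{i\in I,\ j\in J}\big\{\eta_ip_i+\eta_jq_j+\kappa(\Sigma_i-\Sigma_j)\big\},\qquad \Sigma_t=r_1+\dots+r_{t-1}. \tag{9}$$

**Corollary 4.1** Let $\gamma_f=\gamma_g=0$ and let all subproblems be solved exactly. If the schedule switches $n$ times between primal and dual calls, then $\mathcal E=\kappa R_xR_y/n$. In particular, $\mathcal E_N=\kappa R_xR_y/(2N-1)$.

*Proof.* Take a maximizer in (9). If calls $t$ and $t+1$ have different types, then $\mathcal E\le\kappa p_tq_t$. Summing over these $t$ gives $n\mathcal E\le\kappa R_xR_y$.

For the converse, take $p_t=R_x/\sqrt n$ and $q_t=R_y/\sqrt n$ at these indices, and zero elsewhere. Take $r_t=-p_tq_t$ for $t\in I$ and $r_t=p_tq_t$ for $t\in J$. Then $\Sigma_i-\Sigma_j=R_xR_y/n$ for all $i\in I$ and $j\in J$. ∎

**Corollary 4.2** Let $\gamma_f=\gamma_g=0$ and let $\epsilon_k,\varsigma_k$ be nonincreasing. For $1\le n<N$,

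$$\frac{\kappa R_xR_y}{2N}+\frac{\epsilon_NR_x+\varsigma_NR_y}{\sqrt{2N}}\ \le\ \mathcal E_N\ \le\ \frac{\kappa R_xR_y}{2n}+\frac{\epsilon_{N-n}R_x+\varsigma_{N-n}R_y}{\sqrt n}.$$

Consequently, $\mathcal E_N=O(1/N)$ if and only if $\epsilon_k+\varsigma_k=O(k^{-1/2})$. Moreover, $\mathcal E_N\sim\kappa R_xR_y/(2N)$ if and only if $\epsilon_k+\varsigma_k=o(k^{-1/2})$.

*Proof.* For the lower bound, insert $p_t=R_x/\sqrt{2N}$, $q_t=R_y/\sqrt{2N}$ and $r_t=(-1)^tp_tq_t$ into (9).

For the upper bound, take a maximizer in (9) and sum over the $2n$ pairs $\{i,j\}=\{t,t+1\}$ with $2N-2n\le t<2N$. The indices of each type have multiplicities at most $2$ and total multiplicity $2n$. The Cauchy–Schwarz inequality therefore gives

$$2n\,\mathcal E_N\le\kappa R_xR_y+2\sqrt n\,(\epsilon_{N-n}R_x+\varsigma_{N-n}R_y).$$

The lower bound proves necessity in both equivalences. For sufficiency take $n=\lfloor\theta N\rfloor$, with $\theta=1/2$ for the first and $\theta$ arbitrarily close to $1$ for the second. ∎

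**Corollary 4.3** Let $\gamma_f=\gamma_g=0$ and let $\epsilon_k,\varsigma_k>0$ be arbitrary. Then $\mathcal E_N\to0$ if and only if $\sum_k\epsilon_k^{-2}=\sum_k\varsigma_k^{-2}=\infty$.

*Proof.* In (9), take $r=0$, $p_t$ proportional to $1/\eta_t$ on $I$, and $q_t$ proportional to $1/\eta_t$ on $J$, with all other entries zero. This gives

$$\mathcal E_N\ge R_x\Big(\sum_{k\le N}\epsilon_k^{-2}\Big)^{-1/2}+R_y\Big(\sum_{k\le N}\varsigma_k^{-2}\Big)^{-1/2},$$

which proves necessity.

Conversely, suppose that both series diverge, and fix $n$. For large $N$ there are $n$ disjoint intervals $B$ of calls such that $\sum\eta_t^{-2}\ge n$ over each of $I\cap B$ and $J\cap B$. Take a maximizer in (9), and let $p_B,q_B$ be the restrictions of $p,q$ to $B$. Each interval contains indices $i\in I$ and $j\in J$ with $\eta_ip_i\le\|p_B\|/\sqrt n$ and $\eta_jq_j\le\|q_B\|/\sqrt n$. Hence

$$\mathcal E_N\le\frac{\|p_B\|+\|q_B\|}{\sqrt n}+\kappa\|p_B\|\|q_B\|.$$

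Summing over the intervals gives $n\mathcal E_N\le R_x+R_y+\kappa R_xR_y$. ∎

Thus the tolerances may even grow like $\sqrt k$. Every tail of the two series also diverges, so restarting Algorithm 1 on sufficiently long successive segments gives a single method whose gap tends to zero.

**Remark 4.1** These conclusions fail for methods that use only the returned points, as Ia-GRPDA does. Let $\gamma_f=\gamma_g=0$, $A=0$, $\epsilon=\min_{k\le N}\epsilon_k$ and $\varsigma=\min_{k\le N}\varsigma_k$. Return the exact solutions for the indicator functions of the two balls. For every unit vector $e$, these points are also valid for the functions $\epsilon\langle e,x\rangle$ and $\varsigma\langle e,y\rangle$ restricted to the balls. Choosing $e\perp\hat x,\hat y$ gives the gap $\epsilon R_x+\varsigma R_y$. With tolerances $k^{-1/2}$, such methods therefore have worst-case gap of order at least $N^{-1/2}$, whereas Algorithm 1 achieves $O(1/N)$.

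**Corollary 4.4** Let $\gamma_f=\gamma>0$, $\gamma_g=0$, $\epsilon_k\equiv\epsilon$ and $\varsigma_k\equiv\varsigma$. Let $\mathcal E_N^\infty$ be the minimax gap of the alternating schedule when no bound is imposed on $\operatorname{dom}f$, and put

$$T_N=\frac{\kappa^2R_y^2}{2\gamma}\tan^2\frac\pi{4N}.$$

If $\epsilon=\varsigma=0$, then $\mathcal E_N^\infty=T_N$. In general,

$$\frac{\epsilon^2}{2\gamma N}+\max\Big\{T_N,\frac{\varsigma R_y}{\sqrt N}\Big\}\ \le\ \mathcal E_N^\infty\ \le\ 2T_N+\frac{\pi^2\epsilon^2}{4\gamma N}+\frac{3\varsigma R_y}{\sqrt N}.$$

*Proof.* Let $\psi=\pi/(4N)$ and $\mu^*=\kappa^2\tan^2\psi/\gamma$. Take $\lambda=0$ and the weights determined by

$$\alpha_{2k}=\cos2k\psi\quad(k\le N),\qquad \beta_{2k}=\frac{\cos(2k+1)\psi}{\cos\psi}\quad(k<N),\qquad \beta_{2N}=0.$$

For $t\in\{2k-1,2k\}$ we have $\lambda_t=\gamma\sin^22k\psi$ and $c_t^2\le\lambda_t\mu^*$. Without errors, $\mu=\mu^*$ is admissible, and Theorem 3.1 gives the bound $T_N$.

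With errors, take $\mu=2\mu^*+2\varsigma/(R_y\sqrt N)$, so that $D_t\ge\lambda_t\mu/2$. We have $a_{2k-1}\le2\psi\sin2k\psi$ and $a_{2k}\le2\tan\psi\le2/N$. Hence $C_{2k-1}\le4\psi^2\epsilon^2/\gamma$ and $C_{2k}\le4\varsigma^2/(\mu N^2)$. Theorem 3.1 now gives the upper bound.

For the lower bound, apply Theorem 3.4 and let $R_x\to\infty$. The optimal values stay bounded by the estimate just proved. Thus the optimal $\lambda$ tends to $0$, and the optimal $(\mu,a)$ converges along a subsequence.

For the limit, write $\gamma\mu=\kappa^2\tan^2\chi$ and $\alpha_{2k}=\cos\vartheta_k$, with $\chi\in[0,\pi/2)$ and $\vartheta_k\in[0,\pi/2]$. The conditions $D_{2k}\ge0$ and $D_{2k+1}\ge0$ give

$$\cos(\vartheta_k+\chi)\le\beta_{2k}\cos\chi\le\cos(\vartheta_{k+1}-\chi),$$

so $\vartheta_{k+1}\le\vartheta_k+2\chi$. Since $\vartheta_0=0$ and $\vartheta_N=\pi/2$, we obtain $\chi\ge\psi$, that is, $\mu\ge\mu^*$.

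Finally, $D_t\le\lambda_t\mu$ and the Cauchy–Schwarz inequality give, for all admissible parameters,

$$U\ge\frac\mu2R_y^2+\frac{\epsilon^2}{2(\lambda+\gamma)N}+\frac{\varsigma^2}{2\mu N}.$$

Passing to the limit proves the lower bound, and with it the equality in the exact case. ∎

## 5. Conclusion

For problem (1) with bounded domains, we have determined the best dimension-free duality gap of deterministic methods under every prescribed schedule of absolute errors, and given an algorithm that attains it. In the basic alternating case, summability is far from necessary once the residual is fed back into the iteration. Residual tolerances of order $k^{-1/2}$ preserve the rate $O(1/N)$, and the gap can be driven to zero exactly when both series of inverse squared tolerances diverge.

The optimal parameters depend on the horizon and on the bounds in Assumption 2.1. The lower bound does not cover randomized methods, fixed small dimension, or tolerances chosen adaptively as in relative error criteria. We have not tested the algorithm numerically.

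## References

Mathieu Barré, Adrien B. Taylor, and Francis Bach. Principled analyses and design of first-order methods with inexact proximal operators. *Mathematical Programming*, 201, 2023. arXiv:2006.06041.

Antonin Chambolle and Thomas Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. *Journal of Mathematical Imaging and Vision*, 40(1):120–145, 2011.

Xiaokai Chang and Junfeng Yang. A golden ratio primal-dual algorithm for structured convex optimization. *Journal of Scientific Computing*, 87(2), 2021.

Laurent Condat. A primal-dual splitting method for convex optimization involving Lipschitzian, proximable and linear composite terms. *Journal of Optimization Theory and Applications*, 158, 2013.

Yoel Drori. The exact information-based complexity of smooth convex minimization. *Journal of Complexity*, 39, 2017.

Yoel Drori and Marc Teboulle. An optimal variant of Kelley's cutting-plane method. *Mathematical Programming*, 160, 2016.

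Uijeong Jang, Shuvomoy Das Gupta, and Ernest K. Ryu. Computer-assisted design of accelerated composite optimization methods: OptISTA. arXiv:2305.15704, 2023.

Fan Jiang, Xingju Cai, Zhongming Wu, and Deren Han. Approximate first-order primal-dual algorithms for saddle point problems. *Mathematics of Computation*, 2020.

Guillaume Lauga and Samuel Vaiter. Characterizations of inexact proximal operators. arXiv:2602.02022, 2026.

Ba Khiet Le, Boris S. Mordukhovich, and Michel A. Théra. Inexact proximal point and Tseng algorithms with nonsummable errors to solve monotone inclusions. arXiv:2606.01536, 2026.

Jinxiu Liu, Changjie Fang, and Jingtao Qiu. An inexact golden ratio primal-dual algorithm for a saddle point problem. *Proceedings of Machine Learning Research*, 278, 2025.

Yura Malitsky. Golden ratio algorithms for variational inequalities. *Mathematical Programming*, 184(1):383–410, 2020.

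Arkadi Nemirovski. Information-based complexity of linear operator equations. *Journal of Complexity*, 8, 1992.

Arkadi Nemirovski and David Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

Daniel O'Connor and Lieven Vandenberghe. On the equivalence of the primal-dual hybrid gradient method and Douglas–Rachford splitting. *Mathematical Programming*, 179, 2020.

Yuyuan Ouyang and Yangyang Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. *Mathematical Programming*, 185, 2021.

Karthik Prakhya and Zimeng Wang. Inexact PDHG for large-scale semidefinite programming. arXiv:2610.37998, 2026.

Julian Rasch and Antonin Chambolle. Inexact first-order primal-dual algorithms. *Computational Optimization and Applications*, 76(2):381–430, 2020.

R. Tyrrell Rockafellar. Monotone operators and the proximal point algorithm. *SIAM Journal on Control and Optimization*, 14, 1976.

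Mikhail V. Solodov and Benar F. Svaiter. A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator. *Set-Valued Analysis*, 7, 1999.

Blake Woodworth and Nathan Srebro. Tight complexity bounds for optimizing composite objectives. *Advances in Neural Information Processing Systems*, 29, 2016.
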